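# A Note on the Optimal Mean Square Coupling of Partial Sums and Empirical Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quantile coupling minimizes the mean square distance between one sum and a normal random variable. We study the same minimum for a whole path. Let $S_k$ be the partial sums of i.i.d. random variables with mean 0, variance 1, third moment $\kappa$ and all moments finite. Over all couplings with a Brownian motion $B$, the least value of $n^{-1}\sum_{k\le n}E(S_k-B_k)^2$ is
$$\frac{\kappa^2}{12\sqrt3\,\pi}\log n+O(1).$$
Up to a remainder whose time-averaged mean square is bounded, the error of the optimal coupling is $\kappa$ times an explicit quadratic functional of $B$. The corresponding minimum is also found for the uniform empirical process, uniform order statistics and two-sample ranks.

**Keywords:** Quantile coupling; KMT/Hungarian construction; Cornish–Fisher expansion; Wasserstein distance; Empirical process

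RUNNING TITLE: Optimal Mean Square Coupling.

## 1 Introduction

Komlós, Major and Tusnády (1975, 1976) built their strong approximations from quantile couplings, and sharper bounds for this building block have been sought ever since. Carter and Pollard (2004) treated the symmetric binomial law. Zhou (2006) showed that, under an exponential moment condition, the improvement comes from the vanishing of the third moment. It gains a full factor $1/\sqrt n$ under Cramér's condition, while in general a rounding term remains. See Mason and Zhou (2012) for a survey, and Laha and Austern (2026) for nonlinear statistics. For a single sum the exact cost is known. By Rio (2011), the mean square error of the quantile coupling of the unnormalized sum tends to $\kappa^2/18+h^2/12$, where $\kappa$ is the skewness and $h$ is the lattice span, with $h=0$ for a nonlattice law.

We ask what skewness and lattice structure cost when all the partial sums are coupled at once. The order of the maximal error does not distinguish them, because $o(\log n)$ is impossible for every non-Gaussian law (Bártfai (1966)). We therefore keep the criterion that singles out the quantile coupling, mean square error, and average it over time. Assuming that all moments are finite, we show that the minimum is $\kappa^2\log n/(12\sqrt3\pi)+O(1)$. Thus the cost of skewness accumulates over the scales at an exact rate, and the cost of rounding does not accumulate. We also characterize the couplings that attain the minimum up to a bounded amount.

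The KMT inequality bounds the minimum by $O(\log^2 n)$. The order $\log n$ is suggested by the dyadic scheme, in which each level contributes an error of order one. Level-by-level bounds for empirical processes appear in Koltchinskii (1994) and Rio (1994), and the recent preprint [22] gives mean square rates over Sobolev and Besov balls. Chatterjee (2012) and Bhattacharjee and Goldstein (2016) obtained bounds on the maximal error by Stein's method. To our knowledge, neither the optimal mean square constant nor the form of the optimal error was known.

Several ideas in the proofs are borrowed. Transport along an Ornstein–Uhlenbeck flow comes from Otto and Villani (2000) and Kim and Milman (2012). Bonis (2020) estimated the velocity of such a flow using pairs in the manner of Stein (1986). Linearizing a transport problem to find a logarithmic constant is the method of Caracciolo et al. (2014) and Ambrosio, Stra and Trevisan (2019) for planar random matching. Here the transport takes place in a space whose dimension is the sample size. The main work is an expansion of the velocity that is uniform in this dimension and needs no smoothness of the summands.

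Section 2 states the basic results. In Section 3 we construct a coupling under a general assumption on exchangeable variables. In Section 4 we evaluate the mean square error of an arbitrary coupling. Section 5 contains applications.

## 2 Basic Results

Let $S_k=X_1+\dots+X_k$ and let $B$ be a standard Brownian motion. For comparison we recall the classical bound of Komlós, Major and Tusnády (1976). It is not used in the proofs.

**Proposition 1** *Let $X_1,X_2,\dots$ be i.i.d. with $EX_1=0$, $EX_1^2=1$ and $Ee^{t|X_1|}<\infty$ for some $t>0$. There are a coupling and constants $C,c>0$ such that*
$$\mathbb P\Big(\max_{k\le n}|S_k-B_k|>C\log n+x\Big)\le Ce^{-cx},\qquad n\ge1,\ x>0.$$

Throughout the paper,
$$c_*=\frac1{12\sqrt3\,\pi}=0.0153\ldots$$

**Theorem 1** *Let $X_1,X_2,\dots$ be i.i.d. with $EX_1=0$, $EX_1^2=1$, $EX_1^3=\kappa$ and all moments finite. Then*
$$\inf\ \frac1n\sum_{k=1}^nE(S_k-B_k)^2=c_*\kappa^2\log n+O(1),$$
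*where the infimum is over all couplings. The bound on the remainder depends only on the law of $X_1$.*

No condition is placed on the characteristic function, so lattice laws are included.

**Theorem 2** *Let $\alpha_n(u)=\sqrt n\,(F_n(u)-u)$ be the empirical process of $n$ independent uniform variables on $[0,1]$, and let $B^0$ be a Brownian bridge. Then, over all couplings,*
$$\inf\ E\int_0^1\big(\alpha_n(u)-B^0(u)\big)^2du=\frac{c_*\log n}{n}+O\Big(\frac1n\Big).$$

The left side is the squared quadratic Wasserstein distance in $L^2[0,1]$ between the two laws in Donsker's theorem. Both theorems follow from Theorems 3 and 4 below.

## 3 A Cornish–Fisher Expansion for Paths

We treat walks and bridges together. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, $|\cdot|_q$ for the $\ell^q$ norm of a vector, and $|\cdot|=|\cdot|_2$.

**Assumption A** *The vector $X=(X_1,\dots,X_N)$, $N\ge8$, is exchangeable. With $(m_1,m_2,m_3)=(0,1,\kappa)$, for every $p\ge2$,*
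$$\Big\|\frac1L\sum_{j=1}^LX_j^r-m_r\Big\|_p\le \frac{K_p}{\sqrt L},\qquad 1\le L\le N,\quad r=1,2,3. \tag{1}$$
*In addition, one of the following holds.*

* *Free case: the $X_i$ are independent and $EX_i^r=m_r$ for $r\le3$. We put $H=\{x\in\mathbb R^N:x_N=0\}$.*
* *Tied case: $\sum_iX_i=0$. We put $H=\{x\in\mathbb R^N:\sum_ix_i=0\}$.*

Constants $C$, and those implied by $O(\cdot)$, depend only on the exponent $p$ under consideration and on the constants in (1). Taking $L=1$ shows that $\|X_1\|_p$ and $|\kappa|$ are bounded by such constants. By the Marcinkiewicz–Zygmund inequality, the setting of Theorem 1 is the free case with $N=n+1$.

Let $\Pi$ be the orthogonal projection onto $H$. For $x\in H$ let $(Ax)_k=x_1+\dots+x_k$, $1\le k<N$. Put
$$S=A\Pi X,\qquad B=AZ,$$
where $Z$ is standard normal on $H$. Thus $B$ is a Brownian motion at integer times in the free case, and a Brownian bridge of length $N$ in the tied case.

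Let $e_1,\dots,e_N$ be the standard basis, and define
$$f_i=\Pi e_i,\qquad u_k=f_k-f_{k+1},\qquad Q=\sum_{k<N}u_ku_k^{T},\qquad P_t=e^{-tQ}\Pi .$$
The matrix $Q$ is a discrete Laplacian and $P_t$ is its heat kernel. The $u_k$ form a basis of $H$, and for $x\in H$,
$$x=\sum_k(Ax)_ku_k,\qquad (AQx)_k=\langle u_k,x\rangle,\qquad |Ax|^2=\langle x,Q^{-1}x\rangle, \tag{2}$$
with inverses taken on $H$. Write $v_i=v_i(t)=P_te_i$. Let $h_t(x)\in\mathbb R^N$ have coordinates $h_{t,i}(x)=\langle v_i,x\rangle^2-|v_i|^2$, and set
$$\Xi_k=\frac12\int_0^\infty\langle P_tu_k,h_t(Z)\rangle\,dt,\qquad 1\le k<N. \tag{3}$$
This is a centered quadratic form in $B$. It does not depend on the law of $X$.

**Theorem 3** *Under Assumption A there is a coupling of $S$ and $B$ such that, for every $p\ge2$,*
$$\max_{k<N}\|S_k-B_k-\kappa\,\Xi_k\|_p\le C .$$

**Remark 1** *For a walk with one step, formula (3) reads $\Xi_1=\frac12\int_0^\infty e^{-3t}(Z_1^2-1)\,dt=(Z_1^2-1)/6$. This is the first Cornish–Fisher polynomial.*

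We need three lemmas. Put
$$\ell_t=\min\{\sqrt{1+t},N\},\qquad \theta_t=e^{-t/N^2},\qquad d_i=\min\{i,N-i\}.$$
When integrating in $t$ we often use $\theta_t^{1/2}\ell_t^{-m}\le C_m(1+t)^{-m/2}$ for $m\ge0$. Let
$$\varphi_t(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{-2t(1-\cos\omega)}e^{\mathrm i\omega x}d\omega$$
be the heat kernel on $\mathbb Z$. Let $\iota=0$ in the free case and $\iota=1$ in the tied case.

**Lemma 1** *For $t\ge0$ and $q\in\{1,2\}$,*
$$|v_i|_q+|AP_tu_k|_q\le C\theta_t\ell_t^{1/q-1},\qquad |P_tu_k|_q+|AQv_i|_q\le C\theta_t\ell_t^{1/q-2},\qquad |Qv_i|_q\le C\theta_t\ell_t^{1/q-3}.$$
*For $t\le N^2$ and an absolute constant $c>0$,*
$$|P_t(i,j)-\varphi_t(i-j)+\iota/N|\le C\ell_t^{-1}e^{-cd_i/\ell_t}. \tag{4}$$

Proof: Shift the contour in the definition of $\varphi_t$ by $\pm\mathrm i(1+t)^{-1/2}$. This bounds its differences of order $r=0,1,2$ by
$$C(1+t)^{-(r+1)/2}e^{-|x|/\sqrt{1+t}}. \tag{5}$$
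Take $(N',\varepsilon)=(2N-1,-1)$ in the free case and $(2N,1)$ in the tied case. The method of images gives
$$P_t(i,j)=\sum_{m\in\mathbb Z}\varepsilon^m\big[\varphi_t(i-j+mN')+\varphi_t(i+j-1+mN')\big]-\iota/N ,$$
and telescoping gives
$$(AP_tu_k)_j=\sum_{m\in\mathbb Z}\varepsilon^m\big[\varphi_t(j-k+mN')-\varphi_t(j+k+mN')\big].$$
The entries of $P_tu_k$ and $AQv_i$ are first differences of $P_t$, and those of $Qv_i$ are second differences. For $t\le N^2$ the norm bounds follow by summing (5). So does (4), since every image other than $\varphi_t(i-j)$ has an argument of modulus at least $d_i$.

The eigenvalues of $Q$ on $H$ are $4\sin^2(\omega/2)$, where $\omega=\pi(2m-1)/(2N-1)$ in the free case and $\omega=\pi m/N$ in the tied case, $1\le m<N$. They lie in $[N^{-2},4]$. By (2), $P_s$ therefore contracts both $|x|$ and $|Ax|$ by the factor $\theta_s$. Together with $|\cdot|_1\le\sqrt N|\cdot|$, this extends the norm bounds to $t>N^2$. ∎

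**Lemma 2** *There is $\kappa_N=\kappa+O(N^{-1/2})$ such that, for all $a\in H$,*
$$E\langle a,X\rangle=0,\qquad \|\langle a,X\rangle\|_p\le C|a|,\qquad E\langle a,X\rangle^3=\kappa_N\sum_ia_i^3 .$$

Proof: The free case is standard. In the tied case, exchangeability and $\sum a_i=0$ give the first and third statements with
$$\kappa_N=EX_1^3-3EX_1^2X_2+2EX_1X_2X_3 .$$
The mixed moments are $O(1/N)$ because $\sum X_i=0$, and $EX_1^3=\kappa+O(N^{-1/2})$ by (1).

For a family of $\lfloor N/2\rfloor$ disjoint pairs $\{i,j\}$, consider $\sum(a_i-a_j)(X_i-X_j)$. Its law is unchanged when the terms are multiplied by independent random signs. By Khintchine's inequality its $L^p$ norm is at most $C|a|$. Its average over all such families is $N\lfloor N/2\rfloor\binom N2^{-1}\langle a,X\rangle$, and this coefficient is at least 1. ∎

For $a\in H$ define $[a]_t=|a|_1+|Aa|_1/\ell_t$. Lemma 1 gives
$$[P_{t'}u_k]_t\le C\theta_t\ell_t^{-1},\qquad [Qv_i(t')]_t\le C\theta_t\ell_t^{-2},\qquad t'\ge t. \tag{6}$$

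**Lemma 3** *Every $a\in H$ can be written as $\sum c_{ij}(f_i-f_j)$, where the sum is over $0<|i-j|\le\ell_t$ and $\sum|c_{ij}|\le2[a]_t$.*

Proof: Choose a residue class modulo $\lfloor\ell_t\rfloor$ in $\{1,\dots,N-1\}$ on which $\sum|(Aa)_k|\le2|Aa|_1/\ell_t$. Adjoin $N$ and list the resulting points as $k_1<\dots<k_m=N$. Let $i^+$ be the first of them that is at least $i$. Summation by parts gives
$$a=\sum_ia_i(f_i-f_{i^+})+\sum_{r<m}(Aa)_{k_r}(f_{k_r}-f_{k_{r+1}})+\Big(\sum_ia_i\Big)f_N .$$
The last term vanishes in both cases. ∎

We now interpolate between the two laws. Let $G$ be standard normal on $H$ and independent of $X$, and put
$$Y_t=P_tX+\Sigma_t^{1/2}G,\qquad \Sigma_t=I-P_{2t}\ \text{ on }H.$$
For $t>0$ the law $\mu_t$ of $Y_t$ has a smooth positive density with respect to the law of $Z$. Let $\rho_t$ be the gradient of the logarithm of this density. Since $\mu_t$ is the law at time $t$ of the Ornstein–Uhlenbeck process with drift $-Qy$ and diffusion matrix $2Q$,
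$$\partial_t\mu_t=\operatorname{div}(\mu_tQ\rho_t). \tag{7}$$

For $a\in H$ put
$$\lambda_t(a)=\langle P_t^{-1}a,\rho_t(Y_t)\rangle,\qquad W_a=\langle\Sigma_t^{-1/2}P_ta,G\rangle,\qquad \|a\|_*=\|W_a\|_2 .$$
The inequality $e^{-2x}/(1-e^{-2x})\le1/(2x)$ and (2) give
$$\|a\|_*\le|Aa|/\sqrt{2t}. \tag{8}$$
Let $g\in C_c^\infty(H)$ and $\Gamma(x)=Eg(P_tx+\Sigma_t^{1/2}G)$ for $x\in\mathbb R^N$. For $\alpha\in H$ and $a=P_t\alpha$, integration by parts, first in $Y_t$ and then in $G$, gives
$$E[g(Y_t)\lambda_t(a)]=E[\langle\alpha,Y_t\rangle g(Y_t)-\partial_\alpha g(Y_t)]=E[\langle a,X\rangle\Gamma(X)-\partial_a\Gamma(X)]. \tag{9}$$
Also $E\,\partial_a\Gamma(X)=E[g(Y_t)W_a]$. Hence $\lambda_t(a)=E[\langle a,X\rangle-W_a\mid Y_t]$, and
$$\|\lambda_t(a)\|_p\le C\big(|a|+t^{-1/2}|Aa|\big). \tag{10}$$
The next proposition improves this bound and identifies the leading term.

**Proposition 2** *Suppose Assumption A holds. Let $t\ge1$, $\ell=\ell_t$ and $\epsilon_t=\ell^{-1/8}+(\ell/N)^{1/2}$. For $a\in H$ and $p\ge2$,*
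$$\|\lambda_t(a)\|_p\le C[a]_t\,\ell^{-1}, \tag{11}$$
$$\Big\|\lambda_t(a)-\frac\kappa2\langle a,h_t(Y_t)\rangle\Big\|_p\le C[a]_t\,\ell^{-1}\epsilon_t . \tag{12}$$

Proof: Write $Y=Y_t$ and $p'=p/(p-1)$. By duality it suffices to test against $g(Y)$, where $g\in C_c^\infty(H)$ and $\|g(Y)\|_{p'}\le1$.

*Step 1. Derivatives.* Put $M(x)=\|g(P_tx+\Sigma_t^{1/2}G)\|_{p'}$, so that $\|M(X)\|_{p'}\le1$. For $a_1,\dots,a_r\in H$, we say that $\Phi=\partial_{a_1}\cdots\partial_{a_r}\Gamma$ has *size* $\sigma=\prod_s\|a_s\|_*$. In particular $\Gamma$ has size 1. Only a bounded number of derivatives will be used. A Gaussian change of measure gives
$$\Gamma(x+b)=E\big[g(P_tx+\Sigma_t^{1/2}G)\,e^{W_b-\|b\|_*^2/2}\big].$$
Differentiating in $b$ and applying Hölder's inequality, we get
$$|\Phi(x+b)|\le C\sigma M(x)\qquad\text{when }\|b\|_*\le1. \tag{13}$$
These functions depend on $x$ only through $\Pi x$. Inside an expectation, they are evaluated at $X$ unless stated otherwise.

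*Step 2. Transpositions.* Let $X'$ be $X$ with coordinates $k$ and $m$ exchanged. Put
$$D=X_k-X_m,\qquad \partial=\partial_{f_k-f_m},\qquad \delta=\|f_k-f_m\|_*,\qquad \bar M=M(X)+M(X').$$
We have $\delta\le\sqrt{|k-m|}/\ell$ by (8), and $\|\bar M\|_{p'}\le2$ by exchangeability. We claim that
$$|\Phi(X)-\Phi(X')|\le C\sigma\delta|D|\bar M, \tag{14}$$
$$\Big|\Phi(X)-\Phi(X')-\frac D2\big(\partial\Phi(X)+\partial\Phi(X')\big)\Big|\le C\sigma(\delta|D|)^3\bar M. \tag{15}$$
If $\delta|D|\le1$, use (13) along the segment from $X$ to $X'$, with the mean value theorem for (14) and the trapezoid rule for (15). If $\delta|D|>1$, bound each term separately by (13) with $b=0$.

Let $\psi$ be a fixed polynomial in at most three coordinates that changes sign under the transposition. Then $E[\psi\Phi]=\frac12E[\psi\,(\Phi(X)-\Phi(X'))]$, and $\psi D$ is invariant under the transposition. So (15) and Hölder's inequality give
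$$E[\psi\Phi]=\tfrac12E[\psi D\,\partial\Phi]+O(\sigma\delta^3). \tag{16}$$

*Step 3. Averaging over a window.* Fix $i,j$ with $0<|i-j|\le\ell$. Let $J\subset\{1,\dots,N\}$ be an interval of $L$ points containing $i$ and $j$, where
$$\min\{N,8\ell\}\le L\le\min\{N,9\ell^{5/4}\}. \tag{17}$$
Put $\eta=\sqrt L/\ell$. Then $L^{-1/2}\le\ell^{-1/2}\le\eta\le3$, and every transposition within $J$ has $\delta\le\eta$.

For a monomial $\prod X_k^{r_k}$ of degree at most 3, with distinct indices in $J$, we have
$$E\Big[\Phi\prod X_k^{r_k}\Big]=E\Phi\,\prod m_{r_k}+O(\sigma\eta). \tag{18}$$
To see this, write the monomial as $X_k^r\chi$, where $\chi$ does not involve $X_k$. For each $m\in J$ that does not occur in the monomial, exchangeability and (14) give $E[X_k^r\chi\Phi]=E[X_m^r\chi\Phi]+O(\sigma\eta)$. There are at least $L-3$ such $m$. Averaging over them and using (1) gives $m_rE[\chi\Phi]+O(\sigma\eta)$. Repeating the argument for $\chi$ proves (18).

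Let $w$ be the average of $f_m$ over $m\in J\setminus\{i,j\}$. For such $m$, apply (16) to the transposition of $i$ and $m$, first with $\psi=X_i^2-X_m^2$ and then with $\psi=(X_i-X_m)X_j$. The corresponding polynomials $\psi D/2$ are
$$\tfrac12(X_i^3+X_m^3-X_i^2X_m-X_iX_m^2)\qquad\text{and}\qquad\tfrac12(X_i-X_m)^2X_j .$$
Since $\partial\Phi$ has size at most $\sigma\eta$, (18) allows us to replace them by $\kappa$ and $0$ with an error $O(\sigma\eta^2)$. Averaging over $m$ and using (1) again, we obtain
$$\begin{aligned}E[(X_i^2-1)\Phi]&=\kappa E\,\partial_{f_i-w}\Phi+O\big(\sigma(\eta^2+L^{-1/2})\big),\\ E[X_iX_j\Phi]&=O\big(\sigma(\eta^2+L^{-1/2})\big).\end{aligned} \tag{19}$$
The same holds with $i$ and $j$ interchanged.

Now put $a=f_i-f_j$ and $b=f_i+f_j-2w$, so that $\|a\|_*\le\ell^{-1/2}$ and $\|b\|_*\le2\eta$. Note that $E[\langle a,X\rangle\Phi]=E[(X_i-X_j)\Phi]$. Indeed, the two linear forms differ only in the free case when $N\in\{i,j\}$, and then $X_N$ is centered and independent of $\Phi(X)$. Applying (16) to the transposition of $i$ and $j$ with $\psi=X_i-X_j$ gives
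$$E[\langle a,X\rangle\Phi-\partial_a\Phi]=E\Big[\Big(\frac{X_i^2-1}2+\frac{X_j^2-1}2-X_iX_j\Big)\partial_a\Phi\Big]+O(\sigma\ell^{-3/2}).$$
By (19) for $\partial_a\Phi$, this becomes
$$E[\langle a,X\rangle\Phi-\partial_a\Phi]=\frac\kappa2E\,\partial_b\partial_a\Phi+O\big(\sigma\ell^{-1/2}(\eta^2+L^{-1/2})\big). \tag{20}$$

*Step 4. Proof of (11).* Take the smallest $L$ allowed by (17). Then $\eta\le3\ell^{-1/2}$, and by (13) the right side of (20) is $O(\sigma/\ell)$. Lemma 3 and linearity give
$$\big|E[\langle a',X\rangle\Phi-\partial_{a'}\Phi]\big|\le C\sigma[a']_t\,\ell^{-1}\qquad\text{for all }a'\in H. \tag{21}$$
With $\Phi=\Gamma$, this and (9) prove (11) for every $p\ge2$.

*Step 5. Proof of (12).* Take the largest $L$ allowed by (17), so that $(\ell/L)^{1/2}\le\epsilon_t$ and $\eta\le3\ell^{-3/8}$. Keep $a,b$ as in Step 3, and put $\alpha=P_ta$ and $\beta=P_tb$. By (9) and (20),
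$$E[g(Y)\lambda_t(a)]=\frac\kappa2E\,\partial_\alpha\partial_\beta g(Y)+O(\epsilon_t/\ell).$$
Apply the first identity in (9) to $\partial_\beta g$ in the direction $\alpha$, and then to $\langle\alpha,\cdot\rangle g$ in the direction $\beta$. The result is
$$\begin{aligned}E\,\partial_\alpha\partial_\beta g(Y)={}&E\big[(\langle\alpha,Y\rangle\langle\beta,Y\rangle-\langle\alpha,\beta\rangle)g(Y)\big]\\&-E[\lambda_t(P_t\alpha)\,\partial_\beta g(Y)]-E[\lambda_t(P_t\beta)\langle\alpha,Y\rangle g(Y)].\end{aligned}$$
Writing $a$ and $b$ in the basis $(u_k)$, we get from (6) that $[P_t\alpha]_t\le C$ and $[P_t\beta]_t\le CL/\ell$. The second term on the right is therefore $O(\eta/\ell)$, by (9) and (21) with $\Phi=\partial_b\Gamma$.

Lemma 2 gives $\|\langle x,Y\rangle\|_{2p}\le C|x|$ for $x\in H$, and Lemma 1 gives $|\alpha|\le C\ell^{-1/2}$. By (11) with exponent $2p$, the third term is $O(L\ell^{-5/2})=O(\ell^{-5/4})$.

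Finally, $\alpha=v_i-v_j$ and $\beta=v_i+v_j-2P_tw$, with $|P_tw|\le(L-2)^{-1/2}$. So the first term equals
$$E\big[(h_{t,i}(Y)-h_{t,j}(Y))\,g(Y)\big]+O\big((\ell L)^{-1/2}\big).$$
All these errors are $O(\epsilon_t/\ell)$. Moreover $h_{t,i}-h_{t,j}=\langle f_i-f_j,h_t\rangle$, where in the free case we use $h_{t,N}=0$. Thus the left side of (12) is $O(\epsilon_t/\ell)$ for $a=f_i-f_j$. Lemma 3 completes the proof. ∎

To obtain a coupling we use the superposition principle (Ambrosio and Crippa (2014), Section 3). It states the following. Let a weakly continuous family of probability measures $(\nu_t)_{0\le t\le1}$ on a Euclidean space solve $\partial_t\nu_t+\operatorname{div}(b_t\nu_t)=0$, with $\int_0^1\int|b_t|\,d\nu_t\,dt<\infty$. Then there is a process with marginals $\nu_t$ whose paths are absolutely continuous solutions of $\dot x=b_t(x)$.

Proof of Theorem 3: By (10) and Lemma 1, $\int_0^\infty E|Q\rho_t(Y_t)|\,dt<\infty$. Apply the superposition principle to (7), after a change of time from $[0,\infty]$ to $[0,1]$. We obtain a process $(U_t)_{0\le t\le\infty}$ with marginals $\mu_t$ and $\dot U_t=-Q\rho_t(U_t)$. Its endpoints have the laws of $\Pi X$ and $Z$, so we may take $S=AU_0$ and $Z=U_\infty$. By (2),
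$$S_k-B_k=\int_0^\infty\langle u_k,\rho_t(U_t)\rangle\,dt. \tag{22}$$
For $t\ge1$, (11) and (6) give
$$\|\langle v_i(t),U_t-Z\rangle\|_{2p}\le\int_t^\infty\|\lambda_s(Qv_i(s+t))\|_{2p}\,ds\le C\int_t^\infty\theta_s\ell_s^{-3}ds\le C\ell_t^{-1}.$$
Since $\|\langle v_i,U_t+Z\rangle\|_{2p}\le C\ell_t^{-1/2}$, it follows that $\|h_{t,i}(U_t)-h_{t,i}(Z)\|_p\le C\ell_t^{-3/2}$. Combining this with (12) and (6), we get
$$\Big\|\langle u_k,\rho_t(U_t)\rangle-\frac\kappa2\langle P_tu_k,h_t(Z)\rangle\Big\|_p\le C\theta_t\ell_t^{-2}\epsilon_t,\qquad t\ge1 .$$
The integral of the right side over $[1,\infty)$ is at most
$$C\int_1^{N^2}\big(t^{-17/16}+N^{-1/2}t^{-3/4}\big)dt+C\int_{N^2}^\infty\theta_tN^{-2}dt\le C.$$
For $t\le1$, both terms on the left are $O(t^{-1/2})$ in $L^p$, by (10) and Lemma 1. Comparing (22) with (3) proves the theorem. ∎

## 4 Mean Square Error for General Couplings

For any coupling of $S$ and $B$, define
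$$\mathcal C=\frac1NE|S-B|^2,\qquad \mathcal R=\frac1NE|S-B-\kappa\,\Xi|^2 .$$
The next theorem shows that no coupling can remove the term $\kappa\,\Xi$.

**Theorem 4** *Under Assumption A, every coupling satisfies*
$$\mathcal C=c_*\kappa^2\log N+\mathcal R+O\big(1+\mathcal R^{3/4}\big),$$
*with a constant that does not depend on the coupling.*

The value of $c_*$ comes from the following calculation.

**Lemma 4** *Let $V=\frac16\int_0^\infty\sum_{i,j}P_t(i,j)^3dt$. Then $E|\Xi|^2=V=c_*N\log N+O(N)$.*

Proof: We have $E[h_{s,i}(Z)h_{t,j}(Z)]=2P_{s+t}(i,j)^2$. Therefore
$$E|\Xi|^2=\frac12\int_0^\infty\!\!\int_0^\infty\sum_{i,j}(QP_{s+t})(i,j)\,P_{s+t}(i,j)^2\,ds\,dt .$$
Since $QP_{s+t}=-\partial_sP_{s+t}$, integration in $s$ gives $V$.

Let $t\le N^2$. By (4), (5) and the bound $|v_i|^2\le C/\ell_t$,
$$\Big|\sum_jP_t(i,j)^3-\sum_{x\in\mathbb Z}\varphi_t(x)^3\Big|\le\frac C{\ell_t}\Big(\frac{e^{-cd_i/\ell_t}}{\ell_t}+\frac1N\Big).$$
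The sum of this error over $i$ is $O(1/\ell_t)$, and its integral over $[0,N^2]$ is $O(N)$.

For all $t$ we have $|P_t(i,j)|=|\langle v_i(t/2),v_j(t/2)\rangle|\le C/\ell_t$, and hence $\sum_j|P_t(i,j)|^3\le C\theta_t\ell_t^{-2}$. So the ranges $t\le1$ and $t\ge N^2$ contribute $O(N)$ to $V$.

For $t\ge1$, the local limit theorem gives $\varphi_t(x)=(4\pi t)^{-1/2}e^{-x^2/4t}+O(1/t)$ uniformly in $x$. Thus
$$\sum_x\varphi_t(x)^3=(4\pi t)^{-3/2}\int_{\mathbb R} e^{-3x^2/4t}dx+O(t^{-3/2})=\frac1{4\sqrt3\,\pi t}+O(t^{-3/2}).$$
Integrating over $[1,N^2]$ and multiplying by $N/6$ proves the lemma. ∎

Proof of Theorem 4: Consider the cubic polynomial on $H$ given by
$$F(x)=\frac16\int_0^\infty\sum_i\big(\langle v_i,x\rangle^3-3|v_i|^2\langle v_i,x\rangle\big)dt .$$
Its gradient is $\nabla F=\frac12\int_0^\infty P_th_t\,dt$, so $\Xi_k=\langle u_k,\nabla F(Z)\rangle$. We have $EF(Z)=0$, and $EF(\Pi X)=\kappa_NV$ by Lemma 2.

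Put $\Delta=\Pi X-Z$, $z_i=\langle v_i,Z\rangle$ and $y_i=\langle v_i,\Delta\rangle$. By (2), $\langle\nabla F(Z),\Delta\rangle=\langle\Xi,S-B\rangle$. Expanding $F(Z+\Delta)$ and taking expectations gives the exact identity
$$\kappa_NV=E\langle\Xi,S-B\rangle+\frac16\int_0^\infty\sum_iE(3z_iy_i^2+y_i^3)\,dt. \tag{23}$$

We bound the last term. With $R=S-B-\kappa\,\Xi$, (2) gives $\Delta=\kappa Q\nabla F(Z)+\sum_kR_ku_k$. For the first part, Lemma 1 yields
$$\begin{aligned}\|\langle v_i(t),Q\nabla F(Z)\rangle\|_2&\le\int_0^\infty|Qv_i(s+t)|_1\max_j\|h_{s,j}(Z)\|_2\,ds\\&\le C\int_0^\infty\frac{ds}{(1+s+t)\sqrt{1+s}}\le\frac C{\ell_t}.\end{aligned}$$
For the second part, (2) and the spectral theorem yield
$$\Big|P_t\sum_kR_ku_k\Big|^2\le|R|^2\sup_{0\le x\le4}xe^{-2tx}\le C\ell_t^{-2}|R|^2 .$$
Hence $N^{-1}\sum_iEy_i^2\le C(1+\mathcal R)\ell_t^{-2}$. The marginal laws alone give $\|y_i\|_6+\|z_i\|_6\le C\theta_t\ell_t^{-1/2}$, by Lemmas 1 and 2. Since $|3z y^2+y^3|\le3|y|^{3/2}(|y|+|z|)^{3/2}$, Hölder's inequality with exponents $4/3$ and $4$ shows that
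$$\frac1N\sum_iE|3z_iy_i^2+y_i^3|\le C(1+\mathcal R)^{3/4}\theta_t\ell_t^{-9/4}\le C(1+\mathcal R)^{3/4}(1+t)^{-9/8}.$$
This is integrable in $t$. Also $(\kappa_N-\kappa)V=O(N)$. So (23) becomes
$$E\langle\Xi,S-B\rangle=\kappa V+O\big(N(1+\mathcal R)^{3/4}\big).$$
Substitute this into $|S-B|^2=|R|^2+2\kappa\langle\Xi,S-B\rangle-\kappa^2|\Xi|^2$ and apply Lemma 4. ∎

**Corollary 1** *Under Assumption A, the minimum of $\mathcal C$ over all couplings is $\mathcal C_{\min}=c_*\kappa^2\log N+O(1)$. Every coupling satisfies*
$$\tfrac12\mathcal R-C\le\mathcal C-\mathcal C_{\min}\le2\mathcal R+C .$$
*In particular, a sequence of couplings is optimal up to $O(1)$ if and only if $\mathcal R=O(1)$.*

Proof: Theorem 4 places $\mathcal C-c_*\kappa^2\log N$ between $\mathcal R/2-C$ and $2\mathcal R+C$. Theorem 3 supplies a coupling with $\mathcal R\le C$. ∎

The free case with $N=n+1$ proves Theorem 1. We can also find the limit law of the error at a typical time.

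**Corollary 2** *Let $N\to\infty$ under Assumption A, with $\kappa$ and the constants $K_p$ fixed. Consider any couplings with $\mathcal C=\mathcal C_{\min}+o(\log N)$. If $k$ is uniform on $\{1,\dots,N-1\}$ and independent of $(S,B)$, then*
$$\frac{S_k-B_k}{\sqrt{\log N}}\ \Longrightarrow\ \mathcal N(0,c_*\kappa^2).$$

Proof: Corollary 1 gives $\mathcal R=o(\log N)$. It therefore suffices to show that $\Xi_k/\sqrt{\log N}\Rightarrow\mathcal N(0,c_*)$ uniformly over those $k$ with $d_k\ge N/\log^2N$.

We first find the variance. The integrand in (3) has $L^2$ norm at most $C\theta_t\ell_t^{-2}$. So $\|\Xi_k\|_2\le C\log N$ for all $k$, and stopping the integral at $T=N^2/\log^8N$ changes $\Xi_k$ by $O(\log\log N)$ in $L^2$. The stopped integral has variance
$$\frac12\int_0^T\!\!\int_0^T\sum_{i,j}(P_su_k)_i(P_tu_k)_jP_{s+t}(i,j)^2\,ds\,dt .$$
Suppose $d_k\ge N/\log^2N$. Replace each kernel $P$ by $\varphi$ and extend the sum to $\mathbb Z^2$. By (4) and (5), the images and the terms with $i$ or $j$ farther than $d_k/2$ from $k$ contribute $O(N^6e^{-c\log^2N})$. The constant $\iota/N$ contributes at most
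$$\frac CN\int_0^T\!\!\int_0^T\frac{ds\,dt}{\ell_s\ell_t\ell_{s+t}}=O(\sqrt T/N).$$
The resulting expression does not depend on $k$. Thus $\|\Xi_k\|_2=\sigma_N+O(\log\log N)$ for these $k$, with a common value $\sigma_N$. The other $k$ contribute $O(N)$ to $E|\Xi|^2$. Lemma 4 now gives $\sigma_N^2\sim c_*\log N$.

Next write $\Xi_k=\langle Z,\Lambda_kZ\rangle-\operatorname{tr}\Lambda_k$, with $\Lambda_k$ symmetric on $H$. For a unit vector $x\in H$ and $y=P_tx$, (2) gives
$$|\langle x,\Lambda_kx\rangle|=\frac12\Big|\int_0^\infty\sum_j(AP_tu_k)_j(y_j^2-y_{j+1}^2)\,dt\Big|\le C\int_0^\infty\theta_t\ell_t^{-1/2}|y|_\infty|Q^{1/2}y|\,dt .$$
The positive and negative parts of $y$ each vanish at some index. Telescoping their squares gives $|y|_\infty^2\le2|y||Q^{1/2}y|\le2|Q^{1/2}y|$. Since $\int_0^\infty|Q^{1/2}P_tx|^2dt=1/2$, Hölder's inequality bounds the operator norm of $\Lambda_k$ by
$$C\Big(\int_0^\infty\theta_t\ell_t^{-2}dt\Big)^{1/4}\le C(\log N)^{1/4}=o(\sigma_N).$$
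Diagonalizing $\Lambda_k$ and applying Lyapunov's central limit theorem completes the proof. ∎

**Remark 2** *We have not tried to minimize the moment assumption. We also do not show that the bounded remainder in Theorem 1 converges.*

## 5 Some Examples

The following examples fall under the tied case.

**Example 1: The empirical process.** We prove Theorem 2. Take $N=n$, and let $X_i+1$ be the number of observations in $((i-1)/n,i/n]$. Then $S_k=\sqrt n\,\alpha_n(k/n)$, and we may take $B_k=\sqrt nB^0(k/n)$. We have $EX_1^r=m_r+O(1/n)$ with $\kappa=1$, and each moment of $X_1$ is bounded in $n$.

Multinomial counts are negatively associated, and so are nondecreasing functions of the individual counts (Joag-Dev and Proschan (1983)). The expectation of a convex function of a sum of negatively associated variables is at most its value for independent variables with the same marginals (Shao (2000)). The polynomial $(x-1)^r$ is a difference of two polynomials that are nondecreasing on $[0,\infty)$. Hence (1) follows from the Marcinkiewicz–Zygmund inequality, and Theorems 3 and 4 apply.

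It remains to pass from the grid to the integral. For any coupling of the two processes, put
$$\mathcal E(x)=\sqrt n\,(\alpha_n-B^0)(x/n),\qquad \zeta_k=\int_k^{k+1}(\mathcal E(x)-\mathcal E(k))\,dx,\quad 1\le k<n .$$
Since $\|\mathcal E(x)-\mathcal E(\lfloor x\rfloor)\|_2\le2$,
$$nE\int_0^1(\alpha_n-B^0)^2du=\mathcal C+\frac2nE\langle S-B,\zeta\rangle+O(1). \tag{24}$$
For $a\in\mathbb R^{n-1}$ we have $\langle a,\zeta\rangle=\sqrt n\int\phi\,d(\alpha_n-B^0)$, where $\phi(u)=a_k(k+1-nu)$ on $(k/n,(k+1)/n]$ and $\phi=0$ on the first cell. The integral against each of the two processes is centered with variance at most $\int\phi^2\le|a|^2/n$. Hence $\|\langle a,\zeta\rangle\|_2\le2|a|$. By (2), (3) and Lemma 1,
$$|E\langle\Xi,\zeta\rangle|\le\int_0^\infty\sum_i\|h_{t,i}(Z)\|_2\,|AQv_i|\,dt\le Cn\int_0^\infty\theta_t\ell_t^{-5/2}dt\le Cn .$$
Also $|E\langle S-B-\Xi,\zeta\rangle|\le2n\sqrt{\mathcal R}$. By Theorem 4, the left side of (24) therefore equals
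$$c_*\log n+\mathcal R+O\big(1+\mathcal R^{3/4}\big).$$
This gives the lower bound. For the upper bound, extend the coupling of Theorem 3 to the two processes by sampling each from its conditional law given its values on the grid. ∎

**Example 2: Uniform order statistics.** Let $U_{(1)}<\dots<U_{(n)}$ be uniform order statistics and $N=n+1$. These are Beta variables, and for odd $n$ one of them is the sample median. Let $\xi_1,\dots,\xi_N$ be independent standard exponential variables with average $\bar\xi$, and put $X_i=\xi_i/\bar\xi-1$. Then $(S_k)$ has the law of $(NU_{(k)}-k)$.

The moments of $X_i$ are bounded in $N$, and
$$(X_i+1)^r-\xi_i^r=(1-\bar\xi^{\,r})(X_i+1)^r$$
is $O(N^{-1/2})$ in every $L^p$. So (1) holds with $\kappa=E(\xi_1-1)^3=2$. Corollary 1 gives
$$\inf\ \sum_{k=1}^nE\Big(\sqrt N\Big(U_{(k)}-\frac kN\Big)-B^0\Big(\frac kN\Big)\Big)^2=\frac{\log n}{3\sqrt3\,\pi}+O(1).$$
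The constant is four times the one for the empirical process.

**Example 3: Two-sample ranks.** Pool two independent samples of sizes $\tau N$ and $(1-\tau)N$ from one continuous law, where $\tau$ stays in a compact subinterval of $(0,1)$. Let $I_i$ indicate that the $i$th smallest observation belongs to the first sample, and put $X_i=(I_i-\tau)/\sqrt{\tau(1-\tau)}$. The two-sample Kolmogorov–Smirnov and Cramér–von Mises statistics are functionals of $(S_k)$.

Hoeffding's (1963) inequality for sampling without replacement gives (1) with $\kappa=(1-2\tau)/\sqrt{\tau(1-\tau)}$. Hence
$$\mathcal C_{\min}=\frac{(1-2\tau)^2}{\tau(1-\tau)}\cdot\frac{\log N}{12\sqrt3\,\pi}+O(1),$$
uniformly for $\tau$ in this range. The optimal mean square error thus stays bounded exactly when $\tau-\frac12=O\big((\log N)^{-1/2}\big)$.

## References

[1] Ambrosio, L. and Crippa, G. (2014). Continuity equations and ODE flows with non-smooth velocity. *Proc. Roy. Soc. Edinburgh Sect. A* **144**, 1191–1244.

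[2] Ambrosio, L., Stra, F. and Trevisan, D. (2019). A PDE approach to a 2-dimensional matching problem. *Probab. Theory Relat. Fields* **173**, 433–477.

[3] Bártfai, P. (1966). Die Bestimmung der zu einem wiederkehrenden Prozess gehörenden Verteilungsfunktion aus den mit Fehlern behafteten Daten einer einzigen Realisation. *Studia Sci. Math. Hungar.* **1**, 161–168.

[4] Bhattacharjee, C. and Goldstein, L. (2016). On strong embeddings by Stein's method. *Electron. J. Probab.* **21**, no. 15, 1–30.

[5] Bonis, T. (2020). Stein's method for normal approximation in Wasserstein distances with application to the multivariate central limit theorem. *Probab. Theory Relat. Fields* **178**, 827–860.

[6] Caracciolo, S., Lucibello, C., Parisi, G. and Sicuro, G. (2014). Scaling hypothesis for the Euclidean bipartite matching problem. *Phys. Rev. E* **90**, 012118.

[7] Carter, A. V. and Pollard, D. (2004). Tusnády's inequality revisited. *Ann. Statist.* **32**, 2731–2741.

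[8] Chatterjee, S. (2012). A new approach to strong embeddings. *Probab. Theory Relat. Fields* **152**, 231–264.

[9] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58**, 13–30.

[10] Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. *Ann. Statist.* **11**, 286–295.

[11] Kim, Y.-H. and Milman, E. (2012). A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.* **354**, 827–862.

[12] Koltchinskii, V. I. (1994). Komlós–Major–Tusnády approximation for the general empirical process and Haar expansions of classes of functions. *J. Theoret. Probab.* **7**, 73–118.

[13] Komlós, J., Major, P. and Tusnády, G. (1975, 1976). An approximation of partial sums of independent RV's and the sample DF. I, II. *Z. Wahrsch. verw. Gebiete* **32**, 111–131; **34**, 33–58.

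[14] Laha, S. and Austern, M. (2026). A novel transport divergence with applications to strong coupling inequalities and efficient concentration inequalities. arXiv:2612.04286.

[15] Mason, D. M. and Zhou, H. H. (2012). Quantile coupling inequalities and their applications. *Probab. Surv.* **9**, 439–479.

[16] Otto, F. and Villani, C. (2000). Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* **173**, 361–400.

[17] Rio, E. (1994). Local invariance principles and their application to density estimation. *Probab. Theory Relat. Fields* **98**, 21–45.

[18] Rio, E. (2011). Asymptotic constants for minimal distance in the central limit theorem. *Electron. Commun. Probab.* **16**, 96–103.

[19] Shao, Q.-M. (2000). A comparison theorem on moment inequalities between negatively associated and independent random variables. *J. Theoret. Probab.* **13**, 343–356.

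[20] Stein, C. (1986). *Approximate Computation of Expectations.* Institute of Mathematical Statistics, Hayward.

[21] Zhou, H. H. (2006). A note on quantile coupling inequalities and their applications. Manuscript, Yale University.

[22] *The Positivity Barrier in Empirical-to-Gaussian Approximation* (2026). arXiv:2612.19842.
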